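# SAMPLE-DEPENDENT METRICS AND THE NEAREST NEIGHBOR RISK

Claude

*Autonomous unpublished manuscript*

Snapp and Venkatesh expanded the risk of the nearest neighbor classifier for a sample of size $m$ in $\mathbb R^n$, and found the weighted $L^p$-metric that minimizes the leading correction. We determine how much more is gained if the metric may depend on the sample. We treat the single nearest neighbor rule in dimension $n\ge2$, with weighted $L^p$-metrics whose neighborhoods shrink polynomially. The problems are smooth, have two classes that overlap only in the interior of the support, and have a positive definite leading coefficient matrix.

If $n\ge5$, nothing is gained to leading order, and minimizing the leave-one-out error recovers the optimal metric. Both statements fail if $n\le4$. For $n=2,3$, the least attainable risk lies *below* the infinite-sample risk by $(\tau+o(1))\sqrt{\log m/m}$, and an explicit rule attains it. The weighted Euclidean metric with the least leave-one-out error has risk *above* the infinite-sample risk by $(\kappa+o(1))\sqrt{\log m/m}$, which is eventually worse than any fixed weighted $L^p$-metric. The positive constants $\tau$ and $\kappa$ are identified.

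*Key words and phrases.* Nearest neighbor classifier, finite-sample risk, metric learning, cross-validation, Poisson–Voronoi cell.

## 1. Introduction

The nearest neighbor classifier is determined by a reference sample and a metric. Its risk tends to the limit $R_\infty$ of Cover and Hart [5], which does not involve the metric. For smooth problems and a fixed weighted $L^p$-metric $\theta$, Snapp and Venkatesh [18] obtained an expansion that begins

$$R_m(\theta)=R_\infty+c_2(\theta)m^{-2/n}+\cdots. \tag{1}$$

When a certain matrix $H$ is positive definite, $c_2$ has a positive minimum $c_*$, attained by a weighted Euclidean metric $\theta_*$.

The metric $\theta_*$ depends on unknown distributions, so in applications the metric is fitted to the reference sample. Formula (1) does not cover such a choice. We ask how far it can improve on $c_*m^{-2/n}$, and whether the obvious criterion, the leave-one-out error, finds the improvement.

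We answer both questions for two classes and one neighbor, under the conditions of Section 4 and for the metrics of Section 2. For $n\ge5$, the constant $c_*$ cannot be improved, even with full knowledge of the sample and the distributions, and leave-one-out selection attains it. For $n=4$, the constant can be improved but the order cannot. For $n=2$ and $n=3$, the order and the sign both change:

$$\text{least attainable risk}=R_\infty-(\tau+o(1))\sqrt{\frac{\log m}{m}}. \tag{2}$$

In these two dimensions, leave-one-out selection of a weighted Euclidean metric moves the risk the wrong way:

$$\text{risk after leave-one-out selection}=R_\infty+(\kappa+o(1))\sqrt{\frac{\log m}{m}},\qquad \kappa>0. \tag{3}$$

Conversely, choosing the metric with the *largest* leave-one-out error in a suitable range eventually beats every fixed metric.

The cause is geometric. A misleading label raises the leave-one-out error in proportion to the number of sample points that take it as their neighbor. It raises the true risk in proportion to the size of its Voronoi cell. We show that these two quantities are negatively correlated.

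The closest earlier work is [18], preceded by the heuristic optimization of Fukunaga and Flick [10]. Noh, Zhang and Lee [16] choose local metrics to reduce the same coefficient. For sample-dependent metrics, consistency and general selection bounds are studied in [7, Chapter 26] and [14]. Verma and Branson [21] give worst-case bounds for learning a weight matrix, using pairwise losses or a fixed hypothesis class. The accuracy of the leave-one-out error for a fixed metric is treated in [4, 17], and a smoothed form of it is the criterion of [12].

Cross-validation is known to be negatively correlated with the sample-optimal choice in kernel smoothing [13], and to be unreliable in some model comparisons [1]. The crossing of $m^{-2/n}$ and $m^{-1/2}$ at $n=4$ is familiar from entropy estimation [2]. We know of no earlier exact asymptotics for the nearest neighbor risk under a sample-dependent metric.

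Sections 2 and 3 define the metrics, the risks and the selection rules. Section 4 states the Main Theorem and establishes the sign of $\kappa$. Section 5 lists what remains open. Appendix A contains the lemmas, and Appendix B proves the theorem.

## 2. The nearest neighbor classifier

Let $(X_1,Y_1),\dots,(X_m,Y_m)$ be independent copies of $(X,Y)\in\mathbb R^n\times\{-1,1\}$, where $n\ge2$. The law $\mu$ of $X$ has density $f$, and $g(x)=\mathbb E[Y\mid X=x]$.

A weighted $L^p$-metric is a pair $\theta=(A,p)$ with $|\det A|=1$ and $1\le p\le\infty$. With $\omega_p$ the volume of the unit $L^p$-ball, put

$$\|v\|_\theta=\omega_p^{1/n}\|Av\|_p .$$

The ball $B_\theta(x,\rho)$ then has volume $\rho^n$. The classifier gives $x$ the label $Y_\theta(x)$ of the closest sample point. Ties are broken by the lexicographic order of the points.

Define the *elongation* of a metric and the distance between two metrics by

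$$\lambda(\theta)=\|A^{-1}\|_{\rm op},\qquad \Delta(\theta,\theta')=\sup_{v\ne0}\Bigl|\log\frac{\|v\|_\theta}{\|v\|_{\theta'}}\Bigr|.$$

Fix a closed set of exponents $\mathscr P\subseteq[1,\infty]$ that contains $2$. The main cases are $\{2\}$ and $[1,\infty]$. Let $\Theta(\Lambda)$ consist of the metrics with $p\in\mathscr P$ and $\lambda(\theta)\le\Lambda$. We work with

$$\Theta_m=\Theta(m^\alpha),\qquad \max(0,\gamma)<\alpha<\frac1n,\qquad \gamma=\frac1n-\frac14,$$

where $\alpha$ is fixed. A ball of volume $1/m$ has Euclidean diameter of order $\lambda(\theta)m^{-1/n}$. The bound $\alpha<1/n$ therefore ensures that neighborhoods shrink. None of our limiting constants depends on $\alpha$.

## 3. The finite-sample risk

The risk conditional on the sample, and its leave-one-out estimate, are

$$L_m(\theta)=\frac12-\frac12\int g(x)Y_\theta(x)\,\mu(dx),\qquad \hat L_m(\theta)=\frac12-\frac1{2m}\sum_{i=1}^mY_i\,Y_\theta^{(i)}(X_i).$$

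Here $Y^{(i)}_\theta$ is the classifier built without the $i$th observation. Thus $R_m(\theta)=\mathbb EL_m(\theta)$ and $R_\infty=\frac12\int(1-g^2)\,d\mu$.

A *selector* is a measurable function of the sample with values in $\Theta_m$. The risk $\mathbb EL_m(\theta_m)$ of any selector $\theta_m$, even one designed with knowledge of $f$ and $g$, is at least

$$R_m^*=\mathbb E\inf_{\theta\in\Theta_m}L_m(\theta).$$

We study three selectors that need no such knowledge.

- The selector $\hat\theta_m$ minimizes $\hat L_m$ over $\Theta_m$.
- For $n\le3$, the selector $\check\theta_m$ maximizes $\hat L_m$ over $\Theta(m^\gamma)$.
- Divide $\mathbb R^n$ into cubes of side $\delta_m=m^{-1/(8n)}$. On each cube, let $\hat\phi$ equal $(m\delta_m^n)^{-1}$ times the sum of the labels in that cube. The selector $\tilde\theta_m$ minimizes $\tilde L_m(\theta)=-\frac12\int\hat\phi\,Y_\theta\,dx$ over $\Theta_m$, to within $1/m$.

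When these rules allow several choices, any measurable choice may be made.

Our constants come from a Poisson process of unit intensity in $\mathbb R^n$, with a point added at the origin. In the $L^p$-metric, define:

- $\mathsf D_p$, the number of points whose nearest neighbor is the origin;
- $\mathsf V_p$, the volume of the Voronoi cell of the origin;
- $q_p$, the probability that the origin is the nearest neighbor of its own nearest neighbor.

We use the Mecke formula [15, Theorem 4.1] repeatedly. For a Poisson process $\Pi$ with diffuse intensity $\nu$, it states that $\mathbb E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\mathbb EF(x,\Pi)\,\nu(dx)$. In particular,

$$\mathbb E\mathsf D_p=\mathbb E\mathsf V_p=\int\exp\bigl(-\|x\|_{(I,p)}^n\bigr)\,dx=1.$$

## 4. Main results

**Conditions.**

A1. There is a compact set $K$ outside which $g=1$, and $g$ is not identically $1$.

A2. On an open neighborhood of $K$, the density $f$ is bounded away from zero, and $f$ and $g$ have bounded partial derivatives up to order three.

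A3. The following matrix is positive definite:

$$H=-\frac{\Gamma(2+2/n)}2\int_K g\,f^{-2/n}M\,dx,\qquad M=\tfrac12\bigl\{\nabla^2(fg)-g\nabla^2f\bigr\}.$$

Conditions A1 and A2 are local versions of the hypotheses of [18]. Up to a positive factor, $H$ is the matrix from which the optimal weights are obtained there. The coefficient in (1) can be written as

$$c_2(\theta)=\int_{\|v\|_\theta\le1}v^THv\,dv. \tag{4}$$

Among sets of volume one, this integral is minimized only by a sublevel set of $v^THv$. That ellipsoid is the unit ball of $\theta_*$, and $c_*=c_2(\theta_*)$.

**Example 1.** Let $f$ be uniform on a ball, and let $g=1-\varphi$. Here $0\le\varphi\le2$ is any nonzero smooth function supported in the interior of the ball. Integration by parts shows that $H$ is a positive multiple of $\int\nabla g\,\nabla g^T dx$, so A1–A3 hold. They continue to hold after small smooth perturbations of $f$.

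Put $J_1=\int g^2(1-g^2)\,d\mu$ and $J_2=\int(1-g^2)^2\,d\mu$. Both are positive by A1 and A2. Define

$$Q_p(a,b)=a^2(1+q_p)J_2+J_1\operatorname{Var}(a\mathsf D_p+b\mathsf V_p),$$

$$\tau=\frac12\sup_{p\in\mathscr P}\sqrt{J_1\operatorname{Var}\mathsf V_p},\qquad \sigma=\frac12\sqrt{Q_2(1,0)},\qquad \kappa=-\frac{J_1\operatorname{Cov}(\mathsf D_2,\mathsf V_2)}{4\sigma}.$$

Write $\varepsilon_m=\sqrt{\log m/m}$.

**Main Theorem.** *Assume A1–A3. The constants $\tau,\sigma,\kappa$ are positive, and deterministic choices of metric satisfy*

$$\inf_{\theta\in\Theta_m}R_m(\theta)=R_\infty+(c_*+o(1))m^{-2/n}. \tag{5}$$

*For sample-dependent choices the following hold.*

(a) *Let $n=2$ or $3$. Then*

$$\frac{\inf_{\Theta_m}L_m-R_\infty}{\varepsilon_m}\to-\tau\quad\text{in mean},$$

*and $\log\lambda(\hat\theta_m)/\log m\to\gamma$ in probability. If $\mathscr P=\{2\}$, then also, in mean,*

$$\frac{\hat L_m(\hat\theta_m)-R_\infty}{\varepsilon_m}\to-\sigma,\qquad \frac{L_m(\hat\theta_m)-R_\infty}{\varepsilon_m}\to\kappa,\qquad \frac{L_m(\check\theta_m)-R_\infty}{\varepsilon_m}\to-\kappa .$$

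(b) *Let $n=4$. Both $R_m^*$ and $\mathbb EL_m(\hat\theta_m)$ equal $R_\infty+O(m^{-1/2})$. However,*

$$\limsup_{m\to\infty} m^{1/2}(R_m^*-R_\infty)<c_*,$$

*and $\Delta(\hat\theta_m,\theta_*)$ does not tend to zero in probability.*

(c) *Let $n\ge5$. Both $R_m^*$ and $\mathbb EL_m(\hat\theta_m)$ equal $R_\infty+(c_*+o(1))m^{-2/n}$, and $\Delta(\hat\theta_m,\theta_*)\to0$ in probability.*

(d) *For every $n\ge2$,*

$$\mathbb EL_m(\tilde\theta_m)=R_m^*+o(m^{-1/2}+m^{-2/n}).$$

**Remark 1.** Parts (a)–(c) bound the risk of every selector from below, and part (d) shows that the bound is attained to leading order. Among dimensions $n\ge2$, leave-one-out selection is consistent for $\theta_*$ exactly when $n\ge5$.

**Remark 2.** Convergence in mean is convergence in $L^1(\mathbb P)$. Thus (2) and (3) describe typical samples as well as averages. For $n=2,3$ and $\mathscr P=\{2\}$, any fixed weighted $L^p$-metric has smaller conditional risk than $\hat\theta_m$ with probability tending to one.

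**Remark 3.** By (5), a metric in $\Theta_m$ fitted to independent data cannot improve on $c_*$. The gain in (2) comes entirely from adapting the metric to the reference sample itself. For Euclidean metrics, $\operatorname{Var}\mathsf V_2$ is about $0.280$ when $n=2$ and $0.179$ when $n=3$ [11].

We now verify the signs of the constants. Let $B_x$ be the open ball with center $x$ and the origin on its boundary, and let $|\cdot|$ denote volume for sets. For every $p$,

$$\mathbb E\mathsf V_p^2=\iint e^{-|B_x\cup B_y|}\,dx\,dy>\iint e^{-|B_x|-|B_y|}\,dx\,dy=1.$$

Hence $Q_p(a,b)>0$ whenever $(a,b)\ne(0,0)$, and $\tau,\sigma>0$.

Now take $p=2$, and let $B_x^0=B_x-x$ be the ball of the same radius centered at the origin. The Mecke formula gives

$$\mathbb E[\mathsf D_2\mathsf V_2]=\iint_{x\notin B_y}e^{-|B_x\cup B_y|}\,dx\,dy.$$

The origin has exactly one nearest neighbor. Decomposing $\mathbb E\mathsf V_2$ according to its position $x$ gives

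$$1=\iint_{x\notin B_y}e^{-|B_x^0\cup B_y|}\,dx\,dy.$$

If $x\notin B_y$, then $x$ is at least as far from $y$ as the origin is. The volume of the union of two Euclidean balls of given radii is nondecreasing in the distance between their centers. Therefore $|B_x\cup B_y|\ge|B_x^0\cup B_y|$, with strict inequality when $x$ is near $-y$. It follows that

$$\operatorname{Cov}(\mathsf D_2,\mathsf V_2)<0$$

in every dimension, and so $\kappa>0$.

## 5. Conclusion

Within the family $\Theta_m$, the optimal metric of [18] remains optimal to leading order against sample-dependent competitors precisely in dimensions five and higher. In dimensions two and three, about $m^{1/2}$ nearly uncorrelated metrics have expected risk within $O(m^{-1/2})$ of $R_\infty$. Their extreme fluctuations determine both the best possible risk and the effect of cross-validation.

We have not treated $k>1$ neighbors, or metrics so elongated that neighborhoods fail to shrink. The sign of $\operatorname{Cov}(\mathsf D_p,\mathsf V_p)$ is established only for $p=2$, and the constants for $n=4$ are not identified. The results are asymptotic and do not say at what sample sizes the effects become visible.

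## APPENDIX A

**Lemmas.** Positive constants $c,C$ may depend on the problem, on $n$ and $\alpha$, and on parameters declared fixed. They do not depend on $m$ or $\theta$. Throughout, $m$ is large and $\ell=\log m$.

Besides the Bernstein, Hoeffding and bounded differences inequalities [3], we use three published results.

(T1) [3, Theorems 3.1 and 6.7] Let $F$ be a function of independent variables, and let $F_j$ be its infimum over the $j$th variable. If $\sum_j(F-F_j)^2\le v$, then $\operatorname{Var}F\le v$ and $\mathbb P(F>\mathbb EF+u)\le e^{-u^2/2v}$ for $u>0$.

(T2) [20, Corollary 2.2.8] Suppose that a finite process satisfies $\mathbb P(|S_t-S_{t'}|>u)\le2e^{-u^2/2d(t,t')^2}$, where $d$ is a semimetric with packing numbers $\mathcal D(u)$. Then

$$\mathbb E\sup_{d(t,t')\le\delta}|S_t-S_{t'}|\le C\int_0^\delta\sqrt{\log\mathcal D(u)}\,du.$$

(T3) [6, Theorem 2.3.6] Suppose that $\mathbb Ee^{t\sqrt\ell S_m}=m^{t^2Q/2+o(1)}$ for every real $t$, with $Q>0$. Then $\mathbb P(S_m>x\sqrt\ell)=m^{-x^2/2Q+o(1)}$ for $x>0$.

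An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-j})$ for every $j$. All such bounds below are uniform, so polynomially many of these events may be intersected.

The *Poisson sample* has a Poisson number of observations with mean $m$. Its statistics are still normalized by $m$. Its size equals $m$ with probability at least $cm^{-1/2}$. Hence an event that holds w.o.p. for the Poisson sample also holds w.o.p. for the actual sample.

Let $U$ be the closed $t_0$-neighborhood of $K$, with $t_0$ so small that A2 holds on the $2t_0$-neighborhood. Put

$$r=(\ell^2/m)^{1/n},\qquad h=m^{-(1/n-\alpha)/2}.$$

For $\theta\in\Theta_m$, a $\theta$-ball of radius $Cr$ has Euclidean diameter at most $h$.

A *query* is either a test point $x$, or a sample point $X_i$ that is left out. If the query lies in $U$ and its nearest neighbor is within $\theta$-distance $r$, write $N_\theta(x)$ or $N_\theta(i)$ for the index of that neighbor. Otherwise the index is undefined, and any summand or integrand containing it is read as zero. Set

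$$D_j(\theta)=\#\{i:N_\theta(i)=j\},\qquad V_j(\theta)=m\,\mu\{x:N_\theta(x)=j\}.$$

Note that $V_j\le C\ell^2$.

The first lemma is a standard form of Stone's argument [19].

**Lemma 1.** *Among distinct points of $\mathbb R^n$, in any norm, a point is a nearest neighbor of at most $3^n$ others.*

*Proof.* Suppose that the origin is a nearest neighbor of both $au$ and $bu'$, where $u,u'$ are unit vectors and $a\ge b>0$. Then $a\le\|au-bu'\|\le a-b+b\|u-u'\|$, so $\|u-u'\|\ge1$. The open balls of radius $1/2$ about these unit vectors are disjoint and lie in a ball of radius $3/2$. Compare volumes. □

The exponent in the next lemma is the known volume growth exponent of $SL_n(\mathbb R)$; compare [8].

**Lemma 2.** (i) *For $0<\delta\le1$, a subset of $\Theta(\Lambda)$ that is $\delta$-separated in $\Delta$ has at most $C\delta^{-n^2-1}\Lambda^{n(n-1)}$ elements.*

(ii) *Fix $p\in\mathscr P$ and $0<s\le\alpha$. There is a set $\mathcal M\subset\Theta(m^s)$ of $m^{n(n-1)s-o(1)}$ metrics with exponent $p$, any two of which satisfy*

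$$|B_\theta(0,1)\cap B_{\theta'}(0,1)|\le C/\ell .$$

*Proof.* (i) We have $\Delta((A,p),(A,p'))\le2|1/p-1/p'|\log n$. At the cost of a factor $C/\delta$, it therefore suffices to count $\delta/2$-separated metrics with a common exponent.

For these, the sets $\{A^{-1}(I+E):\|E\|_{\rm op}\le c\delta\}$ are disjoint. Indeed, an intersection would give $A_2=(I+E_2)(I+E_1)^{-1}A_1$, and hence $\Delta<\delta/2$. Since $|\det A|=1$, each set has Lebesgue measure of order $\delta^{n^2}$ in $\mathbb R^{n\times n}$.

All these matrices have norm at most $2\Lambda$ and absolute determinant at most $2^n$. After scaling by $\Lambda$, their total measure is seen to be at most

$$C\Lambda^{n^2}\,\mathbb P\bigl(|\det G|\le2^n\Lambda^{-n}\bigr),$$

where $G$ is a standard Gaussian matrix. Now $|\det G|$ is distributed as a product of independent chi variables $\chi_1\cdots\chi_n$. The variable $\chi_1$ has a bounded density, and $\mathbb E\chi_j^{-1}<\infty$ for $j\ge2$. The probability is therefore at most $C\Lambda^{-n}$.

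(ii) Let $\Lambda=m^s$. For a Euclidean unit vector $u$, put

$$A_u=\Lambda^{-1}(I-uu^T)+\Lambda^{n-1}uu^T.$$

The metric $(A_u,p)$ has elongation $\Lambda$, and its unit ball lies in $\{|v|\le C\Lambda,\ |u\cdot v|\le C\Lambda^{1-n}\}$. If $u$ and $u'$ make an angle $\vartheta$, the two balls overlap in volume at most $C\Lambda^{-n}/\sin\vartheta$. Choose $c(\Lambda^n/\ell)^{n-1}$ directions with $\sin\vartheta\ge\ell\Lambda^{-n}$ for every pair. □

Fix a maximal $m^{-3/4}$-separated subset $\mathcal N$ of $\Theta_m$. It has polynomial size.

**Lemma 3.** *Let $\mathfrak s(x)$ be a function of $x$ and the labeled Poisson sample, with $|\mathfrak s|\le1$ and $\mathfrak s=0$ outside $U$. Let $T$ be either $\sum_i\mathfrak s(X_i)$ or $m\int\mathfrak s\,d\mu$.*

(i) *Suppose that $\mathfrak s(x)$ depends only on the sample in $B_\theta(x,2r)$, for a given $\theta\in\Theta_m$. Then w.o.p. $|T-\mathbb ET|\le C\ell^2\sqrt m$. If $\mathfrak s\ge0$, then also w.o.p. $T\le2\mathbb ET+C\ell^4$.*

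(ii) *Suppose that $\mathfrak s(x)$ depends only on the sample within Euclidean distance $h$ of $x$. Then w.o.p. $|T-\mathbb ET|\le Cmh^{n/2}\ell^2$.*

*Proof.* In case (i) put $\rho=2r$. In case (ii) put $\rho=h$ and use the Euclidean norm, with $A=I$. Let $\nu=m\rho^n$, so that $\nu\ge\ell^2$.

Tile space by the images under $A^{-1}$ of cubes of side $\rho$. At most $Cm$ tiles meet $U$, and each of these has $\mu$-measure at most $C\nu/m$. Divide them into a bounded number of classes, within which tiles are more than $2\rho$ apart. The contributions to $T$ from the tiles of one class are independent.

Replace a contribution by zero if its tile contains more than $C'\nu$ sample points, with $C'$ large. By the Poisson tail bound, this leaves $T$ unchanged w.o.p. and changes its mean by $o(1)$. The new contributions are bounded by $C\nu$. Their variances sum to at most $C\nu\,\mathbb E\bar T$, where $\bar T$ is formed with $|\mathfrak s|$ in place of $\mathfrak s$.

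Bernstein's inequality, applied in each class, gives w.o.p.

$$|T-\mathbb ET|\le C\Bigl(\ell\sqrt{\nu\,\mathbb E\bar T}+\nu\ell^2\Bigr).$$

Since $\mathbb E\bar T\le m$, and $\bar T=T$ when $\mathfrak s\ge0$, all the assertions follow. □

**Lemma 4.** *For either sample, the following hold w.o.p., simultaneously for all $\theta,\theta'\in\Theta_m$.*

(i) *Every query in $U$ has its two nearest neighbors within $\theta$-distance $r$. No query outside $U$ has a nearest neighbor in $K$.*

(ii) *Counting only queries in $U$,*

$$\frac1m\#\{i:N_\theta(i)\ne N_{\theta'}(i)\}+\mu\{x:N_\theta(x)\ne N_{\theta'}(x)\}\le C\bigl(\Delta(\theta,\theta')+m^{-3/4}\bigr).$$

*Proof.* It suffices to treat the Poisson sample.

(i) We have $\|A\|_{\rm op}\le\lambda(\theta)^{n-1}\le m$. Hence every open $\theta$-ball of radius $r$ centered in $U$ contains some $B_{\theta_0}(x_0,r/2)$, with $\theta_0\in\mathcal N$ and $x_0$ in a grid of mesh $m^{-2}$. There are polynomially many such balls, each of measure at least $c\ell^2/m$. W.o.p. each contains three sample points, which proves the first statement.

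Suppose that a query $x\notin U$ has a nearest neighbor $z\in K$. Then $\|x-z\|_\theta>r$. Consider the open ball of radius $r$ centered on the segment $[z,x]$ at distance $r$ from $z$. Its center lies in $U$, and all its points are closer to $x$ than $z$ is. It cannot contain three sample points, a contradiction.

(ii) Fix $\theta_0\in\mathcal N$ and $\delta=2^jm^{-3/4}\le m$, with $j\ge0$. Call a query in $U$ *ambiguous* if its two smallest $\theta_0$-distances satisfy $\rho_2\le\min(r,e^{2\delta}\rho_1)$.

Given the value of $\rho_2\le r$, the nearest point has the law $\mu$ conditioned on the ball of radius $\rho_2$. So ambiguity has probability at most $C\delta$. By Lemma 3(i), w.o.p. there are at most $Cm\delta$ ambiguous sample points, and the ambiguous test points have measure at most $C\delta$. This holds for all $\theta_0$ and $\delta$ together.

On the event in (i), an unambiguous query in $U$ has the same unique nearest neighbor in all metrics within $\delta$ of $\theta_0$. Choose $\theta_0$ closest to $\theta$, and take the smallest $\delta\ge\Delta(\theta,\theta')+m^{-3/4}$. □

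The next lemma makes the leading term of [18] uniform in the weight matrix.

**Lemma 5.** *For either sample, uniformly in $x\in U$ and $\theta\in\Theta_m$,*

$$m^{2/n}\,\mathbb E\bigl[g(X_{N_\theta(x)})-g(x)\bigr]=\frac{\Gamma(2+2/n)}{f(x)^{1+2/n}}\int_{\|v\|_\theta\le1}v^TM(x)v\,dv+o\bigl(\lambda(\theta)^2\bigr).$$

*Proof.* The expectation equals

$$m\int_{\|v\|_\theta\le r}\bigl(g(x+v)-g(x)\bigr)f(x+v)\,k(v)\,dv.$$

Here $k(v)$ is $e^{-mu}$ for the Poisson sample and $(1-u)^{m-1}$ for the actual one, with $u=\mu(B_\theta(x,\|v\|_\theta))$. In both cases $k$ is even, and

$$k(v)=\bigl(1+O(h\ell^2)\bigr)\exp\bigl(-mf(x)\|v\|_\theta^n\bigr).$$

Taylor's theorem gives

$$\bigl(g(x+v)-g(x)\bigr)f(x+v)=f(x)\nabla g(x)\cdot v+v^TM(x)v+O(h|v|^2).$$

The linear term integrates to zero exactly. In the other terms, rescale $v$ by $(mf(x))^{1/n}$ and use $|v|\le C\lambda(\theta)\|v\|_\theta$. The errors, including that from extending the integral to $\mathbb R^n$, are $o(m^{-2/n}\lambda(\theta)^2)$. Finally,

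$$\int v^TMv\,e^{-\|v\|_\theta^n}\,dv=\int_0^\infty e^{-t}t^{1+2/n}\,dt\int_{\|v\|_\theta\le1}v^TMv\,dv.\qquad\square$$

**Lemma 6.** *Let $\xi_1,\dots,\xi_m$ be independent and centered, with $|\xi_j|\le2$, and let*

$$T=\sum_ja_j\xi_j+\sum_{i<j}a_{ij}\xi_i\xi_j.$$

*Suppose that every coefficient is at most $\epsilon=\ell^3m^{-1/2}$ in absolute value, and that each index occurs in at most $C$ pairs with $a_{ij}\ne0$. Then, uniformly,*

$$\log\mathbb Ee^T=\tfrac12\operatorname{Var}T+o(1).$$

*Proof.* Write $T=\sum_jb_j\xi_j$, where $b_j=a_j+\sum_{i<j}a_{ij}\xi_i$ and $|b_j|\le C\epsilon$. Put

$$\Psi=\sum_j\log\mathbb E\bigl[e^{b_j\xi_j}\mid\xi_1,\dots,\xi_{j-1}\bigr]\ge0.$$

Then $\mathbb Ee^{T-\Psi}=1$ and $\Psi=\frac12\sum_jb_j^2\operatorname{Var}\xi_j+O(m\epsilon^3)$.

The last sum has mean $\operatorname{Var}T$, and changing one variable changes it by at most $C\epsilon^2$. By bounded differences, $|\Psi-\frac12\operatorname{Var}T|\le m^{-1/4}$ outside an event of probability at most $\exp(-m^{1/3})$.

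Also $\mathbb Ee^{2T}\le\exp(Cm\epsilon^2)=\exp(C\ell^6)$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to $\mathbb Ee^T$, and hence to $\mathbb Ee^{T-\Psi}$. Comparing these two expectations on its complement proves the lemma. □

## APPENDIX B

**Proof of the Main Theorem.** We first split each risk into a deterministic part and a part due to label noise. We then find the extreme values of the noise, and deduce the theorem from them.

### B.1. Decomposition

Write $g_i=g(X_i)$ and $\xi_i=Y_i-g_i$, so that $\xi_i=0$ unless $X_i\in K$. We omit $\theta$ from $N_\theta$, $D_j$ and $V_j$ where it is clear. Using the Poisson sample, define

$$\mathfrak b(\theta)=-\frac12\int_Ug(x)\,\mathbb E\bigl[g_{N(x)}-g(x)\bigr]\,\mu(dx).$$

By (4), A3 and Lemma 5, uniformly on $\Theta_m$,

$$\mathfrak b(\theta)=(1+o(1))\,c_2(\theta)m^{-2/n},\qquad c\lambda(\theta)^2\le c_2(\theta)\le C\lambda(\theta)^2. \tag{6}$$

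By Lemma 4(i), $R_m(\theta)-R_\infty$ differs by $O(m^{-2})$ from the same integral computed for the actual sample. Lemma 5 therefore also gives $R_m(\theta)-R_\infty=(1+o(1))c_2(\theta)m^{-2/n}$ uniformly. This proves (5).

Define the noise processes

$$Z(\theta)=\frac1{\sqrt m}\Bigl\{\sum_i\xi_i\xi_{N(i)}+\sum_jg_j\xi_j(D_j-1)\Bigr\},\qquad W(\theta)=\frac1{\sqrt m}\sum_jg_j\xi_j(V_j-1).$$

We claim that w.o.p., uniformly on $\Theta_m$,

$$\begin{aligned}\hat L_m(\theta)&=R_\infty+\mathfrak b(\theta)+m^{-1/2}\bigl\{\hat\zeta-\tfrac12Z(\theta)+O(h\ell^2)\bigr\},\\ L_m(\theta)&=R_\infty+\mathfrak b(\theta)+m^{-1/2}\bigl\{\zeta-\tfrac12W(\theta)+O(h\ell^2)\bigr\}.\end{aligned} \tag{7}$$

Here

$$\zeta=-\frac1{2\sqrt m}\sum_ig_i\xi_i,\qquad \hat\zeta=\zeta-\frac1{2\sqrt m}\sum_i\bigl(Y_ig_i-\mathbb Eg(X)^2\bigr).$$

These two variables do not involve $\theta$ and have bounded second moments.

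To prove (7), work on the event of Lemma 4. A query outside $U$ and its neighbor then both have label $1$. For queries in $U$, use the identities

$$Y_iY_j=Y_ig_i+\xi_i\xi_j+g_j\xi_j+(Y_i-\xi_j)(g_j-g_i),$$

$$g(x)Y_j=g(x)^2+g_j\xi_j+(g(x)-\xi_j)(g_j-g(x)).$$

They give (7) without error terms, but with $\mathfrak b(\theta)$ replaced respectively by

$$-\frac1{2m}\sum_i(Y_i-\xi_{N(i)})(g_{N(i)}-g_i),\qquad -\frac12\int\bigl(g(x)-\xi_{N(x)}\bigr)\bigl(g_{N(x)}-g(x)\bigr)\,\mu(dx).$$

For the Poisson sample, both expressions have mean $\mathfrak b(\theta)$. Their summands and integrands are $O(h)$. By Lemma 3(i), they are w.o.p. within $Ch\ell^2m^{-1/2}$ of $\mathfrak b(\theta)$ for all $\theta\in\mathcal N$.

Moving from any $\theta$ to the closest point of $\mathcal N$ changes both expressions by at most $Chm^{-3/4}$ w.o.p., by Lemma 4(ii). Taking expectations gives the same bound for the change in $\mathfrak b$. This proves (7).

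### B.2. Conditional covariances

Fix $(a,b)\ne(0,0)$, and put $S=aZ+bW$. Write $w_j=1-g_j^2$ and $G_j=a(D_j-1)+b(V_j-1)$, and let primes refer to $\theta'$. Given the positions $X_i$, the covariance of $S(\theta)$ and $S(\theta')$ is

$$\Sigma(\theta,\theta')=\frac1m\sum_j\Bigl\{a^2w_jw_{N(j)}\bigl(\mathbf 1_{N'(j)=N(j)}+\mathbf 1_{N'(N(j))=j}\bigr)+g_j^2w_jG_jG_j'\Bigr\}.$$

We establish three facts. First, for each $\theta=(A,p)\in\Theta_m$, w.o.p.

$$\Sigma(\theta,\theta)=Q_p(a,b)+o(1), \tag{8}$$

with a uniform error term. Second, for every $\epsilon>0$ there is $\epsilon'>0$ such that, for each pair in $\Theta_m$,

$$|B_\theta(0,1)\cap B_{\theta'}(0,1)|\le\epsilon'\quad\Longrightarrow\quad|\Sigma(\theta,\theta')|\le\epsilon\ \text{ w.o.p.} \tag{9}$$

Third, w.o.p.

$$\sup_{\theta\in\Theta_m}\frac1m\sum_{X_j\in K}V_j(\theta)^3\le C. \tag{10}$$

In each of these sums, the $j$th term vanishes unless $X_j\in K$, and is at most $C\ell^6$ in absolute value. It depends only on the sample in $B_\theta(X_j,2r)\cup B_{\theta'}(X_j,2r)$. By Lemma 3(ii), it suffices to compute the means for the Poisson sample. For (10) it is enough to consider $\theta\in\mathcal N$, since Lemma 4(ii) extends the bound to $\Theta_m$ with error $C\ell^4m^{-3/4}$.

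By the Mecke formula, each mean is the $\mu$-integral over $z\in K$ of the expected term of a point inserted at $z$. On the two balls about $z$, the intensity $mf$ differs from the constant $mf(z)$ by total mass $O(h\ell^2)$. The process there can thus be coupled to a homogeneous one, with failure probability $O(h\ell^2)$. With total error $O(h\ell^8)$, we may use that process and replace $f$ and $g$ by their values at $z$.

After dilation, we have a unit Poisson process with a point at the origin, in which neighbors are counted only at distances $\rho$ with $\rho^n\le f(z)\ell^2$.

In this process let $\mathsf D$ and $\mathsf V$ be the untruncated in-degree and cell volume of the origin in the metric $\theta$. Their joint law is that of $(\mathsf D_p,\mathsf V_p)$, because $A$ preserves volume. Let $\mathsf D^t$ and $\mathsf V^t$ count only queries $x$ with $\|x\|_\theta^n\le t$. A query at $x$ selects the origin with probability $\exp(-\|x\|_\theta^n)$. Lemma 1 for $\mathsf D$, and Minkowski's integral inequality for $\mathsf V$, give

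$$\|\mathsf D-\mathsf D^t\|_{L^3(\mathbb P)}+\|\mathsf V-\mathsf V^t\|_{L^3(\mathbb P)}\le Ce^{-t/3},\qquad t\ge0. \tag{11}$$

Taking $t=0$ proves (10) and shows that $Q_p(a,b)$ is bounded in $p$. Taking $t=f(z)\ell^2$ removes the truncation from $G_j$, and the truncation affects the two indicators with probability at most $2e^{-t}$. For $\theta=\theta'$, the expected term is therefore

$$a^2\bigl(1-g(z)^2\bigr)^2(1+q_p)+g(z)^2\bigl(1-g(z)^2\bigr)\operatorname{Var}(a\mathsf D_p+b\mathsf V_p)+o(1).$$

Integration gives (8).

For (9), fix $t$. The variables $\mathsf D^t$ and $\mathsf V^t$ are bounded by $C(1+t)$, and depend only on the process in $B_\theta(0,2t^{1/n})$. This ball meets the corresponding ball for $\theta'$ in volume at most $2^nt\epsilon'$. Replace the points in the intersection by an independent copy for one of the two metrics. The two pairs of variables become independent, and nothing changes except with probability $Ct\epsilon'$. With (11), the mean of $G_jG_j'$ is at most

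$$C(1+t)^2t\epsilon'+Ce^{-t/3}$$

in absolute value.

By the Mecke formula, each of the two indicators has mean at most

$$\int\min\bigl(e^{-\|x\|_\theta^n},e^{-\|x\|_{\theta'}^n}\bigr)\,dx\le t\epsilon'+2e^{-t}.$$

Choose $t$ large and then $\epsilon'$ small. This proves (9).

### B.3. Oscillation of the noise

Condition on positions that satisfy Lemma 4 and (10). Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation over the labels.

By Lemma 1, changing $Y_j$ changes $S(\theta)$ by at most $e_j(\theta)=Cm^{-1/2}(1+V_j)\mathbf 1_{X_j\in K}$. By (10),

$$\sum_je_j(\theta)^2\le C. \tag{12}$$

Consequently (T1) applies, with $v=C$, to the maximum of $S$ or $|S|$ over any finite set of metrics. To see this, bound $F-F_j$ by $e_j$ at the maximizing metric.

Put $d=\Delta(\theta,\theta')+m^{-3/4}$. By Lemma 4(ii), $Z(\theta)-Z(\theta')$ involves at most $Cmd$ labels, each with influence at most $Cm^{-1/2}$. Also $\sum_j|V_j-V_j'|\le Cmd$. The Cauchy–Schwarz inequality and (10) then give

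$$\sum_{X_j\in K}(V_j-V_j')^2\le Cm\,d^{1/2}.$$

Thus $|S(\theta)-S(\theta')|\le C\sqrt m\,d$ for all labels. By bounded differences and (12), this increment is also sub-Gaussian with scale $C\min(1,d)^{1/4}$.

The first bound lets us replace $\Theta(\Lambda)$ by a maximal $m^{-3/4}$-separated subset, at a cost of $Cm^{-1/4}$. On that subset $d\le2\Delta$ for distinct metrics. Apply (T2) with Lemma 2(i), and use (T1) for the second moment. For $2\le\Lambda\le m^\alpha$ and $m^{-1/2}\le\delta\le1$, we obtain

$$\mathbb E'\sup_{\Theta(\Lambda)}S^2\le C\log\Lambda, \tag{13}$$

$$\mathbb E'\sup_{\substack{\theta,\theta'\in\Theta(\Lambda)\\ \Delta(\theta,\theta')\le\delta}}|S(\theta)-S(\theta')|\le C\delta^{1/4}\sqrt{\log(\Lambda/\delta)}. \tag{14}$$

Both bounds also hold unconditionally, because $|S|\le C\sqrt m$ always. In particular,

$$\Xi=\sup_{\Theta_m}\bigl(|Z|+|W|\bigr)\quad\text{satisfies}\quad\mathbb E\Xi^2\le C\ell. \tag{15}$$

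### B.4. Extreme values of the noise

Fix $0<s\le\alpha$. Put $\beta=n(n-1)s$ and $\bar Q(a,b)=\sup_{p\in\mathscr P}Q_p(a,b)$. We prove that

$$\ell^{-1/2}\sup_{\Theta(m^s)}S\to\sqrt{2\beta\bar Q(a,b)}\quad\text{in probability}. \tag{16}$$

We condition on positions as in B.3. We also require (8) and (9) on the deterministic sets of polynomial size used below. Lemma 6 gives, for each fixed real $t$,

$$\mathbb E'\exp\bigl(t\sqrt\ell\,S(\theta)\bigr)=m^{t^2Q_p(a,b)/2+o(1)}. \tag{17}$$

*Upper bound.* Take a maximal $1/\ell$-separated subset of $\Theta(m^s)$. It has at most $m^{\beta+o(1)}$ elements. At each of them, Markov's inequality and (17) give

$$\mathbb P'\bigl(S>x\sqrt\ell\bigr)\le m^{-x^2/2\bar Q+o(1)}.$$

By (14), the supremum over $\Theta(m^s)$ exceeds the maximum over this subset by $o_P(\sqrt\ell)$. A union bound completes this half.

*Lower bound.* We use a second moment estimate strengthened by concentration, a device due to Frieze [9]. Fix $p\in\mathscr P$, put $Q=Q_p(a,b)$, and take $\mathcal M$ from Lemma 2(ii). Let $0<x<\sqrt{2\beta Q}$.

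Apply (T3) to (17) along arbitrary sequences of metrics and admissible positions. This gives, uniformly on $\mathcal M$,

$$\mathbb P'\bigl(S(\theta)>x\sqrt\ell\bigr)=m^{-x^2/2Q+o(1)}.$$

For distinct $\theta,\theta'\in\mathcal M$, the sum $S(\theta)+S(\theta')$ has conditional variance $2Q+o(1)$, by (8) and (9). Lemma 6 and Markov's inequality show that both terms exceed $x\sqrt\ell$ with probability at most $m^{-x^2/Q+o(1)}$.

Let $I$ count the metrics in $\mathcal M$ with $S>x\sqrt\ell$. Then $\mathbb E'I\to\infty$ and $\mathbb E'I^2\le m^{o(1)}(\mathbb E'I)^2$. Hence $F=\max_{\mathcal M}S$ satisfies

$$\mathbb P'\bigl(F>x\sqrt\ell\bigr)\ge m^{-o(1)}.$$

The tail bound in (T1) now forces $\mathbb E'F\ge(x-o(1))\sqrt\ell$. The variance bound in (T1) gives $F\ge(x-o_P(1))\sqrt\ell$. Taking the supremum over $x$ and $p$ proves (16).

### B.5. Dimensions two and three

Put

$$x_m(\theta)=\frac{\hat L_m(\theta)-R_\infty}{\varepsilon_m},\qquad y_m(\theta)=\frac{L_m(\theta)-R_\infty}{\varepsilon_m}.$$

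By (7), uniformly on $\Theta_m$,

$$ax_m+by_m=(a+b)\frac{\mathfrak b}{\varepsilon_m}-\frac{S}{2\sqrt\ell}+o_P(1). \tag{18}$$

On $\Theta(m^\gamma)$, (6) gives $\mathfrak b=O(m^{-1/2})=o(\varepsilon_m)$. Moreover, for both $n=2$ and $n=3$,

$$2n(n-1)\gamma=\frac{(n-1)(4-n)}2=1.$$

Thus (16) gives

$$\inf_{\Theta(m^\gamma)}(ax_m+by_m)\to-\tfrac12\sqrt{\bar Q(a,b)}\quad\text{in probability}. \tag{19}$$

If $a+b>0$, the infimum over $\Theta_m$ has the same limit. To see this, take $\gamma<s<\alpha$. Outside $\Theta(m^s)$ we have $\mathfrak b\ge cm^{-1/2+2(s-\gamma)}$, so the infimum of (18) there tends to $+\infty$ in probability, by (15). Inside $\Theta(m^s)$ we have $\mathfrak b\ge0$, so (16) gives the lower bound $-\frac12\sqrt{\bar Qs/\gamma}-o_P(1)$. Now let $s$ decrease to $\gamma$.

The choice $(a,b)=(0,1)$ gives $\inf_{\Theta_m}y_m\to-\tau$. The choice $(1,0)$ gives $x_m(\hat\theta_m)\to-\frac12\sqrt{\bar Q(1,0)}$.

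For $0<s<\gamma$, the infimum of $x_m$ over $\Theta(m^s)$ has a strictly larger limit. For $\gamma<s<\alpha$, its infimum outside $\Theta(m^s)$ diverges. Hence $\log\lambda(\hat\theta_m)/\ell\to\gamma$.

Now let $\mathscr P=\{2\}$, so that $x_m(\hat\theta_m)\to-\sigma$. For each fixed $b\in(-1,1)$,

$$x_m(\hat\theta_m)+b\,y_m(\hat\theta_m)\ge-\tfrac12\sqrt{Q_2(1,b)}-o_P(1).$$

Therefore

$$b\,y_m(\hat\theta_m)\ge-\tfrac12\Bigl\{\sqrt{Q_2(1,b)}-\sqrt{Q_2(1,0)}\Bigr\}-o_P(1).$$

Divide by $b$, and let $b$ tend to zero from each side. This yields, in probability,

$$y_m(\hat\theta_m)\to-\frac12\,\frac{\partial}{\partial b}\sqrt{Q_2(1,b)}\,\Big|_{b=0}=\kappa.$$

The same argument, using (19) with $a=-1$, gives $y_m(\check\theta_m)\to-\kappa$.

It remains to pass to convergence in mean. Comparing $\hat\theta_m$ with $\theta_*$ in (7) gives w.o.p.

$$\mathfrak b(\hat\theta_m)\le\mathfrak b(\theta_*)+m^{-1/2}(\Xi+1).$$

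So each of the four normalized risks in part (a) is w.o.p. bounded in absolute value by $C\ell^{-1/2}(1+\Xi+|\zeta|+|\hat\zeta|)$. Each is always bounded by $1/\varepsilon_m$. By (15) they are bounded in $L^2(\mathbb P)$, and hence uniformly integrable. This proves (a).

### B.6. Dimension four

Put $\Xi_0=\sup_{\Theta_m}(|Z|+|W|)/\lambda$. Summing (13) over dyadic ranges of $\lambda$ gives

$$\mathbb E\Xi_0^2\le C\sum_{j\ge1}j4^{-j}<\infty.$$

By (6), $\sqrt m\,\mathfrak b$ lies between $c\lambda^2$ and $C\lambda^2$. Thus (7) gives w.o.p.

$$\sqrt m\bigl(\inf_{\Theta_m}L_m-R_\infty\bigr)\ge\zeta-C(1+\Xi_0^2),\qquad \lambda(\hat\theta_m)\le C(1+\Xi_0).$$

The second bound comes from comparison with $\theta_*$. It implies $\sqrt m\,|L_m(\hat\theta_m)-R_\infty|\le|\zeta|+C(1+\Xi_0^2)$. Since $R_m^*\le R_m(\theta_*)$, both order estimates follow.

Take $\theta_1=(A_u,2)$ as in Lemma 2(ii), but with $\Lambda$ a large constant. Its unit ball is thin, and so has small overlap with that of $\theta_*$. By (8) and (9), the conditional variances of $Z(\theta_1)-Z(\theta_*)$ and $W(\theta_1)-W(\theta_*)$ lie w.o.p. between two positive constants. By Lemma 6, each difference is asymptotically standard normal after division by its conditional standard deviation.

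It follows from (7) that, for some $\pi_0>0$ and all large $m$, each of the events

$$L_m(\theta_1)<L_m(\theta_*)-m^{-1/2},\qquad \hat L_m(\theta_1)<\hat L_m(\theta_*)-m^{-1/2}$$

has probability at least $\pi_0$. The first gives $R_m^*\le R_m(\theta_*)-\pi_0m^{-1/2}$, which is the asserted strict improvement.

By (4), $|\log(c_2(\theta)/c_2(\theta'))|\le(n+2)\Delta(\theta,\theta')$. In particular, the metrics within distance $1$ of $\theta_*$ have bounded elongation. By (6), (7) and (14), there is a fixed $\delta>0$ such that, for large $m$,

$$\mathbb P\Bigl(\sup_{\Delta(\theta,\theta_*)\le\delta}|\hat L_m(\theta)-\hat L_m(\theta_*)|\ge m^{-1/2}\Bigr)\le\frac{\pi_0}2.$$

Together with the second event, this gives $\mathbb P(\Delta(\hat\theta_m,\theta_*)>\delta)\ge\pi_0/2$. This proves (b).

### B.7. Dimensions five and higher

Here $\varepsilon_m=o(m^{-2/n})$. By (6), (7) and (15), both $m^{2/n}(L_m-R_\infty)$ and $m^{2/n}(\hat L_m-R_\infty)$ equal $(1+o(1))c_2(\theta)$, up to errors whose suprema over $\Theta_m$ tend to zero in mean.

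Hence $m^{2/n}(R_m^*-R_\infty)\to c_*$. Comparison with $\theta_*$ gives $c_2(\hat\theta_m)\to c_*$ in mean, and the formula for $\mathbb EL_m(\hat\theta_m)$ follows.

The function $c_2$ is continuous in $(A,p)$ and has compact sublevel sets. All its minimizers define the same norm as $\theta_*$. Therefore $\Delta(\hat\theta_m,\theta_*)\to0$ in probability. This proves (c).

### B.8. Attaining the bound

Put $\phi=fg$. For bounded $\psi$, let

$$T_\psi(\theta)=\int_U\psi(x)\bigl(Y_{N(x)}-g(x)\bigr)\,dx.$$

On the event of Lemma 4(i), $Y_\theta=g$ outside $U$. Hence $\tilde L_m-L_m$ equals $-\frac12T_{\hat\phi-\phi}$ plus a quantity that does not involve $\theta$.

For deterministic $\psi$ with $|\psi|\le1$ on $U$, apply Lemma 5 to the mean of $T_\psi$, Lemma 3(i) on $\mathcal N$, and Lemma 4(ii) off $\mathcal N$. This gives w.o.p.

$$|T_\psi(\theta)|\le C\bigl(\ell^2m^{-1/2}+\mathfrak b(\theta)\bigr)\qquad\text{for all }\theta\in\Theta_m. \tag{20}$$

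On $U$ we have $|\mathbb E\hat\phi-\phi|\le C\delta_m$. Also on $U$, the function $\hat\phi-\mathbb E\hat\phi$ is a linear combination of the indicators of $O(\delta_m^{-n})$ cubes. By Hoeffding's inequality, its coefficients are w.o.p. at most $\delta_m^{-n}\ell m^{-1/2}$ in absolute value. Their absolute sum is then at most $C\ell m^{-1/4}\le\delta_m$.

Apply (20) to a multiple of $\mathbb E\hat\phi-\phi$ and to each indicator. By linearity, w.o.p.

$$|T_{\hat\phi-\phi}(\theta)|\le C\delta_m\bigl(\ell^2m^{-1/2}+\mathfrak b(\theta)\bigr)\qquad\text{for all }\theta\in\Theta_m. \tag{21}$$

Let $\mathcal E(\theta)=L_m(\theta)-\inf_{\Theta_m}L_m$. By (7), w.o.p.

$$\mathfrak b(\theta)\le\mathcal E(\theta)+\mathfrak b(\theta_*)+m^{-1/2}(\Xi+1).$$

Insert this in (21), and compare $\tilde\theta_m$ with metrics at which $\mathcal E$ is arbitrarily small. We obtain w.o.p.

$$\mathcal E(\tilde\theta_m)\le\frac1m+C\delta_m\Bigl\{\mathcal E(\tilde\theta_m)+m^{-2/n}+m^{-1/2}(\ell^2+\Xi)\Bigr\}.$$

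Absorb the first term in braces into the left side, and take expectations using (15). Since $\delta_m\ell^2\to0$, this proves (d). □
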